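# Sparse Masks Reveal Arbitrarily Dependent Causal Variables in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning seeks the causal variables behind high-dimensional measurements. When each measurement shows an unknown subset of these variables, sparsity is known to identify them, but only as the solution of an $\ell_0$ problem. Efficient sparse-coding algorithms that allow a constant fraction of active variables assume away the dependence that makes the variables causal. We show that exact recovery from one unlabeled dataset takes polynomial time for *every* causal model, and even for worst-case latent values, provided that no few samples dominate a variable. The masks need only be conditionally independent and show each variable with at most a small absolute probability. A second algorithm handles smooth causal models with arbitrarily dependent masks, at any constant masking rate. Both results hold for linear mixing and extend to full-rank polynomial mixing. The first also tolerates adversarial distortion of constant size, with dimension-free error.

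## 1 Introduction

Causal reasoning needs variables to reason about, and raw measurements such as images do not supply them. Causal representation learning (CRL; Schölkopf et al., 2021) tries to learn these variables. Much of its theory consists of identifiability theorems, which say that every global optimum of some objective is correct. They do not say that an optimum can be found.

Xu et al. (2024) introduced a setting that needs very little supervision. Each observation depends on an unknown, varying subset of the causal variables, as in photographs of a car park where different cars are present on different days. They proved that under linear mixing the sparsest representation is the true one, for any causal model with a density. Xu, Lachapelle and Magliacane (2026) extended this principle to piecewise affine mixing of Gaussian mixtures without group labels.

Both results require finding a sparsest basis, which both papers attempt with a heuristic $\ell_1$ constraint. In the linear experiments of Xu et al. (2024), the mean correlation coefficient (MCC) falls from 0.996 to 0.79 as the causal graph becomes denser. It falls to 0.71 as the number of variables grows from 10 to 40.

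We ask whether causal dependence is a computational obstacle. Dictionary learning does not settle this. To our knowledge, all of its efficient algorithms for a constant fraction of active variables need independent values or vanishing mixed moments. Even correlated Gaussian variables fall outside them. Our contributions are as follows:

- We recover arbitrary causal variables exactly in polynomial time under sparse, conditionally independent masks (Thm. 3.1). The permitted fraction of measured variables is an absolute constant, independent of the graph, the mechanisms and the tails.
- We show that the same algorithm turns any representation within angle $\nu$ of a linear one into an element-wise one with MCC at least $1-O(\nu^2)$.
- For smooth causal models, we show that a quantitative form of the support variability condition of Xu et al. suffices for polynomial time (Thm. 3.4). We extend both results to polynomial mixing (Cor. 3.5).

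## 2 Problem setting

We use the unpaired partial observation model of Xu et al. (2024), with $N$ independent samples indexed by $a\in[N]$.

**Causal variables $C$.** Sample $a$ has a random vector $C^a\in\mathbb R^n$, where $n\ge2$. Unless stated otherwise, its law may depend on $a$ and need not have a density. In particular, $C^1,\dots,C^N$ may be any fixed vectors.

**Mask variables $Y$.** The vector $Y^a\in\{0,1\}^n$ marks the measured variables. Neither the masks nor any grouping of samples by mask is observed.

**Masked causal variables $Z$.** We set $Z^a=Y^a\odot C^a$. The values of variable $j$ form a vector $z_j=(Z_j^1,\dots,Z_j^N)\in\mathbb R^N$, and $\mathcal Z=\operatorname{span}(z_1,\dots,z_n)$.

**Observations $X$.** We see $X^a=f(Z^a)\in\mathbb R^d$. Our algorithms work with an $n$-dimensional subspace $\mathcal X\subseteq\mathbb R^N$, spanned by features of the observations. If $f$ is linear and injective, the observed coordinates span $\mathcal X=\mathcal Z$.

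We write $|\cdot|$ for the Euclidean norm and $\sin(v,w)$ for the sine of the angle between two vectors. For unit vectors this equals $\|vv^\top-ww^\top\|$, so it satisfies the triangle inequality.

**Definition 2.1.** An algorithm *recovers $Z$ exactly* if it returns a linear encoder $g$ such that $g\circ f$ is a permutation composed with an invertible diagonal map. An $n$-dimensional subspace $\mathcal X$ is *$\nu$-linear* if $\operatorname{dist}(h,\mathcal X)\le\nu|h|$ for all $h\in\mathcal Z$.

**Assumption 2.2** (Sparse masks). Given $C^a$ and possibly further latent variables, the entries of $Y^a$ are independent, and each equals 1 with probability at most $\theta$.

The probabilities are unknown. They may vary across variables and samples, depend on the causal values, or be zero.

**Computation.** We count arithmetic operations on real numbers. Eigendecompositions and semidefinite programs of polynomial size are treated as exact polynomial-time primitives.

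## 3 Tractability via a Sparsity Principle

We first allow arbitrary causal variables and use the randomness of the masks (Thm. 3.1). Example 3.2 shows that sparsity then needs a bound on $\theta$. We next allow arbitrary masks and use the smoothness of the causal variables (Thm. 3.4).

### 3.1 Arbitrary Causal Variables

The causal model enters our first result only through
$$\mu=\max_j\frac{\sum_a\mathbb E(Z_j^a)^4}{\big(\sum_a\mathbb E(Z_j^a)^2\big)^2},$$
which is small when no few samples dominate a variable. For identically distributed samples with $\mathbb EZ_j^4\le\kappa(\mathbb EZ_j^2)^2$, we have $\mu\le\kappa/N$.

**Theorem 3.1** (Efficient recovery for arbitrary causal variables). *There are absolute constants $\theta>0$ and $K$ with the following property. Under Ass. 2.2, with probability at least $1-K\mu n^4$ over the latent variables, the following holds for every $\nu\ge0$ and every $\nu$-linear $\mathcal X$.*

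*Given $\mathcal X$ and $\nu$, Algorithm 1 runs in time polynomial in $N$. With probability at least $0.99$ it returns $\hat z_1,\dots,\hat z_n\in\mathcal X$ such that, after a permutation,*
$$\sin(\hat z_j,z_j)\le16\nu\quad\text{for all but at most }K\nu^2n\text{ indices }j.$$
*The MCC on the sample is then at least $1-K\nu^2$. In particular, if $f$ is linear and injective, the algorithm recovers $Z$ exactly.*

Thus $O(\kappa n^4)$ samples suffice. No condition number of $f$ or of the causal model appears. The subspace $\mathcal X$ may be chosen after seeing the latent variables, so $\nu$ can account for noise, nonlinear mixing or an imperfect first-stage encoder.

The usual approach to such problems maximizes a fourth moment. Causal dependence misleads it, however small $\theta$ is.

**Example 3.1.** Let $C_j=\epsilon G+E_j$, with independent standard Gaussian noises $E_j$. Let the common cause $G$ have mean 0, variance 1 and fourth moment $100/\theta=\epsilon^{-4}$. Let the masks be independent Bernoulli$(\theta)$ variables. Each $Z_j$ has kurtosis at most $10/\theta$. But $n^{-1}\sum_jZ_j\to\theta\epsilon G$ in $L^4$ as $n\to\infty$, so this fully entangled direction has kurtosis tending to $100/\theta$.

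The proof of Thm. 3.1 is in App. A.1, and we sketch it here. Each masked variable is the sum of its conditional mean and the noise created by its mask. The mean carries the causal dependence, but only a $\theta$ share of the energy. A dense combination of mask noises has smaller entries than the noises it is made from.

Our program requires the same property of any candidate basis. If a candidate basis and the true basis were dense combinations of each other, each would have smaller entries than the other. We make this contradiction quantitative by sorting entries by magnitude, which keeps $\theta$ independent of the tails. Some candidate must therefore correlate with a true variable, and a second-moment argument shows that two correlated sparse directions coincide.

### 3.2 Is sparsity enough at every masking rate?

For arbitrary causal variables it is not.

**Example 3.2.** Let $C_1=C_2\neq0$, with independent Bernoulli$(\theta)$ masks. Then $Z_1-Z_2$ is nonzero with probability $2\theta(1-\theta)$. For $\theta>1/2$, the entangled representation $(Z_1,Z_1-Z_2)$ is strictly sparser than $Z$.

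So the range of $\theta$ in Thm. 3.1 is within a constant factor of the range in which the sparsity principle can hold for arbitrary values. To go further we restrict the causal model.

### 3.3 Arbitrary Masks

In this subsection the samples are identically distributed, and we drop Ass. 2.2.

**Assumption 3.2** (Quantitative support variability). For all $i\ne j$, we have $\mathbb P(Y_j=1)\ge p>0$ and $\mathbb P(Y_i=0\mid Y_j=1)\ge\varepsilon>0$.

The sufficient support index variability used by Xu et al. (2024) says exactly that such $p$ and $\varepsilon$ exist. They also assume that the measured variables have a density given the mask. We strengthen this as follows.

**Assumption 3.3** (Smooth causal variables). Given $Y$, the measured coordinates of $Z$ have a positive $C^1$ density. Let $\Psi\in\mathbb R^n$ be the gradient of its logarithm at $Z$, padded with zeros. For some $L\ge1$ and all unit vectors $v$,
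$$\mathbb E\big[e^{\langle v,Z\rangle^2/L}\mid Y\big]\le2,\qquad\mathbb E\big[\langle v,\Psi\rangle^4\mid Y\big]\le L^2 .$$

For example, $L$ is a constant if $C$ is a centered Gaussian independent of $Y$, with covariance eigenvalues between two positive constants. The assumption also permits nonlinear mechanisms, non-Gaussian noise and masks that depend on the values.

**Theorem 3.4** (Efficient recovery for arbitrary masks). *Let $f$ be linear and injective, and let Ass. 3.2 and 3.3 hold with known $L$ and $\varepsilon$. There are $D=\operatorname{poly}(L/\varepsilon)$ and $c=c(L,\varepsilon)$ such that, if $N\ge c\,(n/p)^D$, then Algorithm 2 recovers $Z$ exactly with probability at least $0.99$, in time $(dN)^{O(D)}$.*

For fixed $L$ and $\varepsilon$ this is polynomial time, even if 99% of the variables are measured in each sample.

The proof is in App. A.2. Integration by parts shows that a linear function of the data can rarely be near zero while a variable it relies on is measured. By support variability, its zero set can span a hyperplane only if it relies on a single variable. Both steps have low-degree algebraic proofs, so a convex relaxation obeys them.

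### 3.4 Polynomial Mixing Function

Let $f(z)=G\phi(z)$, where $\phi$ lists all monomials of degrees $1,\dots,k$ and $G$ has full column rank. These are the decoders of Ahuja et al. (2023), normalized so that $f(0)=0$.

**Corollary 3.5.** *Suppose that the samples are identically distributed and that the measured variables have a density given the mask. Suppose also that every set of at most $2k$ variables is jointly measured with probability at least $\pi$. Then the exact recovery statements of Thm. 3.1 and 3.4 hold for this $f$, with additional failure probability at most $(d+1)^2/(\pi N)$.*

The proof, in App. A.3, computes $\mathcal Z$ by linear algebra.

## 4 Implementation

Both algorithms use sum-of-squares relaxations of polynomial systems. We turn an inequality $q\ge0$ into $q=s^2$, and a matrix inequality $M\succeq0$ into $M=R^\top R$, with new unknowns $s$ and $R$.

A *pseudo-expectation* of degree $D$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $D$. It has $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of the equations. If the system has a solution, a pseudo-expectation exists. One can be found by a semidefinite program whose size is that of the system raised to the power $O(D)$.

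**Arbitrary causal variables.** Let $P$ be the orthogonal projector onto $\mathcal X$, and put $\delta=6\theta$. The *scales* $\tau$ are the numbers $2^\ell N^{-1/2}$, for $\ell=0,1,\dots$, up to the first that exceeds $1/\theta$.

For each $i\in[n]$ the unknowns are a candidate variable $u_i$, its mask $b_i$, and vectors $\rho_i^\tau$, all in $\mathbb R^N$. The candidate's mask noise at scale $\tau$ is $\hat\zeta_i^\tau=\rho_i^\tau\odot\rho_i^\tau\odot\rho_i^\tau$. We put $\hat\zeta_i^{\le\tau}=\sum_{\tau'\le\tau}\hat\zeta_i^{\tau'}$ and $\hat\zeta_i=\sum_\tau\hat\zeta_i^\tau$. Given a list $\mathcal L$ of unit vectors, the system is:

- **(A1)** $Pu_i=u_i$, $\ |u_i|^2=1$, $\ P\preceq2\sum_iu_iu_i^\top$.
- **(A2)** $b_i\odot b_i=b_i$, $\ |(1-b_i)\odot u_i|^2\le2\nu^2$, $\ P\operatorname{diag}(b_i)P\preceq u_iu_i^\top+\delta P$.
- **(A3)** $|u_i-\hat\zeta_i|^2\le\delta$, $\ |\hat\zeta_i|^2\le1$, $\ \sum_i\hat\zeta_i\hat\zeta_i^\top\preceq I$.
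- **(A4)** $\sum_\tau\tau^{2/3}\|\rho_i^\tau\|_4^4\le10$.
- **(A5)** The form $2\|\alpha\|_4^4+\delta|\alpha|^4-\sum_\tau\tau^{-2}\big\|\sum_i\alpha_i\hat\zeta_i^{\le\tau}\big\|_4^4$ is a sum of squares in $\alpha\in\mathbb R^n$. That is, its coefficients equal those of $|R(\alpha\otimes\alpha)|^2$ for an unknown matrix $R$.
- **(A6)** For $v\in\mathcal L$, unknowns $\beta_{iv}$ satisfy $\beta_{iv}^2=\beta_{iv}$ and $(2\beta_{iv}-1)(\langle u_i,v\rangle^2-0.9)\ge0$.

The last constraint only records which candidates lie near which list elements.

**Algorithm 1.** The degree and $K_0$ are large absolute constants.

1. Start with $\mathcal L=\emptyset$ and repeat the following $n$ times. Compute a pseudo-expectation and draw $N^{K_0}$ standard Gaussian tensors $g\in(\mathbb R^N)^{\otimes4}$. For each, add to $\mathcal L$ a top unit eigenvector of
$$M(g)=\sum_i\tilde{\mathbb E}\big[\langle g,\hat\zeta_i^{\otimes4}\rangle\,\hat\zeta_i\hat\zeta_i^\top\big].$$
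2. Compute a pseudo-expectation for the final list, and put $p_v=\sum_i\tilde{\mathbb E}\beta_{iv}$. Among the $v$ with $p_v\ge1/2$, greedily choose a maximal family $\mathcal F$ with pairwise sines above $0.7$.
3. For each $v\in\mathcal F$, output a top eigenvector of $R_v=p_v^{-1}\sum_i\tilde{\mathbb E}[\beta_{iv}u_iu_i^\top]$. Discard outputs or add vectors of $\mathcal X$ arbitrarily to obtain exactly $n$.

**Arbitrary masks.** Let $\hat{\mathbb E}$ denote the average over the $N$ samples, with products and functions of vectors taken entrywise. Let $\eta=(\varepsilon/2L)^{K_2}$ for a large absolute constant $K_2$, and let $F$ be the polynomial of Lemma A.7. For each $\lambda>0$ with $\lambda^2\in\{1/N,2/N,\dots,1\}$, consider this system in $u,b\in\mathbb R^N$:

- **(B1)** $u\in\mathcal X$, $\ \hat{\mathbb E}u^2=1$, $\ b\odot b=b$, $\ b\odot u=0$, $\ \hat{\mathbb E}(1-b)=\lambda^2$.
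- **(B2)** $\hat{\mathbb E}[bh^2]\ge\frac{\varepsilon}{4L^2}\big(\hat{\mathbb E}h^2-(\hat{\mathbb E}[hu])^2\big)$ for all $h\in\mathcal X$.
- **(B3)** $\hat{\mathbb E}F(\lambda u)^2\le\eta^2\lambda^2$, and $\hat{\mathbb E}[F(\lambda u)^2h^2]\le\eta^2\hat{\mathbb E}h^2$ for all $h\in\mathcal X$.

Here $b$ marks the samples in which the candidate is masked. The conditions on all $h$ are matrix inequalities.

**Algorithm 2.**

1. By one semidefinite program, find functionals $\tilde{\mathbb E}_\lambda$ of degree $O(\deg F)$ for these systems, dropping the normalization $\tilde{\mathbb E}_\lambda1=1$, such that $M_0=\sum_\lambda\tilde{\mathbb E}_\lambda uu^\top\succeq P$.
2. Draw a standard Gaussian $g\in\mathbb R^N$ and put $M_1=\sum_\lambda\tilde{\mathbb E}_\lambda[\langle g,u\rangle^2uu^\top]$. Output the eigenvectors of $M_1M_0^{-1}$ on $\mathcal X$.

In both algorithms, writing each output as a combination of observed coordinates gives the encoder.

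## 5 Related Work

The closest works are Xu et al. (2024), whose model we use, and Xu, Lachapelle and Magliacane (2026). They prove identifiability, including for piecewise affine mixing, but give no bound on running time. Sturma et al. (2023) and Yao et al. (2024) study partial observability with labeled domains and paired views, respectively. Squires et al. (2023) and Lee, Jin and Aragam (2026) give algorithms for linear CRL from several interventional environments. We use one unlabeled dataset.

With linear mixing our problem is complete dictionary learning. Spielman, Wang and Wright (2012) solve it for independent symmetric values and $\theta=O(n^{-1/2})$. Sun, Qu and Wright (2017) reach $\theta<1/3$ for independent Gaussian values. Barak, Kelner and Steurer (2015) and Ma, Shi and Steurer (2016) allow some dependence at constant relative sparsity, but require all non-square monomials of a fixed degree to have mean zero. Arora, Ge and Moitra (2014) work at sparsity below $\sqrt n$. So do Awasthi and Vijayaraghavan (2018) for semirandom supports, with independent symmetric values. The last four works cover overcomplete dictionaries, which we do not. Without any randomness, the related problem of robust subspace recovery is hard under the small-set expansion hypothesis (Hardt and Moitra, 2013).

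We borrow several techniques. Imposing a moment certificate as a constraint follows Hopkins and Li (2018) and Kothari, Steinhardt and Steurer (2018). The Gaussian rounding follows Ma, Shi and Steurer (2016), and Algorithm 2 ends with Jennrich's method (Leurgans, Ross and Abel, 1993). The split by scale in Lemma A.5 is modeled on the paraproduct of Bony (1981), with magnitudes in place of frequencies. Cor. 3.5 uses the Lie algebra method of de Graaf et al. (2006).

Thm. 3.4 also draws on list decoding, where the indicator of a hyperplane is bounded by a squared polynomial (Karmalkar, Klivans and Kothari, 2019; Raghavendra and Yau, 2020; Bakshi and Kothari, 2021). Those results require the points on the hyperplane to be anti-concentrated in every direction within it. Ours are not, since their other coordinates are masked too.

## 6 Conclusions and Limitations

Causal dependence does not make the sparsity principle intractable. Sparse random masks suffice for arbitrary causal values, and smooth causal values suffice for sufficiently variable masks.

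These are complexity results, and we report no experiments. Our constant $\theta$ is extremely small, the exponents are large, and we do not analyze bit complexity. Thm. 3.4 is polynomial only for bounded $L/\varepsilon$, which requires well-conditioned variables centered near their mask value. It remains open whether Thm. 3.1 holds for all $\theta<1/2$. Efficient recovery of dependent variables under general piecewise affine mixing, or with more variables than observed dimensions, is also not covered.

## A Proofs

For polynomials in the unknowns of a system, write $q\le_sq'$ if $q'-q$ is a sum of squares plus a polynomial combination of the equations. Write $q\equiv q'$ if both directions hold. A pseudo-expectation of sufficient degree respects these relations. We use the following rules.

- Sums and products of polynomials that are $\ge_s0$ are $\ge_s0$.
- Nonnegative quadratic forms, nonnegative binary forms and the difference in the Cauchy–Schwarz inequality are sums of squares. Polynomials may be substituted for their arguments, for test vectors in matrix constraints, and for $\alpha$ in (A5).
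- If $q\equiv0$ then $qr\equiv0$, because $4r=(r+1)^2-(r-1)^2$.
- If $m^2\equiv m$ then $0\le_sm\le_s1$.

Every derivation nests only a bounded number of multiplications. Its degree is therefore an absolute constant in App. A.1 and $O(\deg F)$ in App. A.2.

### A.1 Proof of the result for arbitrary causal variables (Theorem 3.1)

Throughout, $\theta$ is a sufficiently small absolute constant. We assume $\nu\le\theta$, since otherwise the claim is empty for $K\ge\theta^{-2}$. We begin with an elementary fact.

**Lemma A.1.** *Let $R\succeq0$ have trace at most 1, and let $e$ be a unit vector with $e^\top Re\ge1-\epsilon$. Then $(v^\top Rv)^{1/2}\le|\langle v,e\rangle|+\sqrt\epsilon$ for every unit $v$. Every top eigenvector $\hat v$ satisfies $\sin^2(\hat v,e)\le2\epsilon$.*

*Proof.* The trace of $R$ on $e^\perp$ is at most $\epsilon$, so the first claim is the triangle inequality for the seminorm defined by $R$. All eigenvalues but the first are at most $\epsilon$. Hence $1-\epsilon\le\langle\hat v,e\rangle^2+\epsilon$ for unit $\hat v$. ∎

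#### A.1.1 The true variables solve the system

A Bernoulli variable with parameter $\theta'\le\theta$ is a product of independent Bernoulli variables with parameters $\theta$ and $\theta'/\theta$. Absorbing the second factor into the causal value, we may write
$$z_j=y_j\odot c_j .$$
Here the $y_{aj}$ are independent Bernoulli$(\theta)$ variables, independent of $c$, and the rows $(c_{a1},\dots,c_{an})$ are independent across $a$.

Rescale each variable so that $\theta\sum_a\mathbb Ec_{aj}^2=1$. Then $\sum_a\mathbb Ec_{aj}^4\le\mu/\theta$, and $\mu\ge1/N$ by Cauchy–Schwarz. Define
$$\zeta_j=(y_j-\theta)\odot c_j,\qquad\zeta^{\le\tau}_{aj}=\zeta_{aj}\mathbf 1\{|c_{aj}|\le\tau\},\qquad\zeta_j^\tau=\zeta_j^{\le\tau}-\zeta_j^{\le\tau/2}.$$
At the smallest scale, a superscript $\le\tau/2$ denotes the zero vector.

**Lemma A.2** (Feasibility). *With probability at least $1-48\mu n^4/\theta^3$, each $z_j$ has at most $2\theta N$ nonzero entries, and the following holds for every $\nu$-linear $\mathcal X$. The vectors $w_j=Pz_j/|Pz_j|$ have Gram matrix $\succeq(1-4\theta)I$, and $(u_j,b_j,\hat\zeta_j^\tau)=(w_j,y_j,\zeta_j^\tau)$ satisfies (A1)–(A5).*

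*Proof.* Consider the statistics
$$\langle\zeta_j,\zeta_k\rangle,\quad\langle z_j,z_k\rangle,\quad\theta|c_j|^2,\quad\frac1N\sum_ay_{aj},\quad\sum_a(y_{aj}-\theta)z_{ak}z_{al}\ \ (k,l\ne j),\quad\sum_{a,\tau}\tau^{-2}\prod_{r=1}^4\zeta^{\le\tau}_{aj_r}.$$
There are at most $6n^4$ of them, and each is a sum of independent terms indexed by $a$. For every real $c$,
$$\sum_{\tau\ge|c|}\tau^{-2}c^4\le\tfrac43c^2 .\tag{1}$$
So each term is bounded in absolute value by $1/N$, or by $4/3$ times the largest of at most four numbers $c_{aj}^2$. Each statistic thus has variance at most $8\mu/\theta$. By Markov's inequality, with the stated probability the squared deviations from the means sum to at most $\theta^2$.

On this event every matrix of deviations has norm at most $\theta$. Computing the means gives the support bound and
$$\operatorname{Gram}(\zeta)\preceq I,\quad\operatorname{Gram}(z)\succeq(1-2\theta)I,\quad\big||z_j|^2-1\big|\le\theta,\quad\theta|c_j|^2\le1+\theta .$$
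For the second bound we used $\mathbb E\operatorname{Gram}(z)=(1-\theta)I+\theta^2\mathbb E\operatorname{Gram}(c)$. The last bound gives $|c_{aj}|\le1/\theta$, so $\sum_\tau\zeta_j^\tau=\zeta_j$.

*(A1).* For $h\in\mathcal Z$ we have $|Ph|^2\ge(1-\nu^2)|h|^2$. Hence
$$\operatorname{Gram}(w)\succeq\frac{(1-\nu^2)(1-2\theta)}{1+\theta}I\succeq(1-4\theta)I.$$
So the $w_j$ form a basis of $\mathcal X$, and $\sum_jw_jw_j^\top\succeq(1-4\theta)P$.

*(A2).* Since $(1-y_j)\odot z_j=0$, we have $|(1-y_j)\odot w_j|^2\le\nu^2/(1-\nu^2)\le2\nu^2$. For $h=\sum_{k\ne j}\alpha_kz_k$, the fifth family of statistics, which has mean zero, gives
$$|y_j\odot h|^2\le\theta|h|^2+\theta|\alpha|^2\le3\theta|h|^2.$$
Therefore $|y_j\odot Ph|^2\le(\sqrt{3\theta}+\nu)^2|h|^2\le4\theta|Ph|^2$. These vectors $Ph$ fill a hyperplane of $\mathcal X$, so the second eigenvalue of $M=P\operatorname{diag}(y_j)P$ is at most $4\theta$.

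Let $e$ be a top unit eigenvector, so that $M\preceq ee^\top+4\theta(P-ee^\top)$. From $w_j^\top Mw_j\ge1-2\nu^2$ we get $\sin(e,w_j)\le2\nu\le2\theta$. Thus $M\preceq w_jw_j^\top+6\theta P$.

*(A3).* We have $|w_j-\zeta_j|\le|w_j-z_j|+\theta|c_j|\le4\theta+\sqrt{\theta(1+\theta)}\le\sqrt\delta$. The other two conditions follow from $\operatorname{Gram}(\zeta)\preceq I$.

*(A4).* The smallest scale $\tau\ge|c_{aj}|$ satisfies $\tau^2\le1/N+4c_{aj}^2$. So the left side of (A4) is at most
$$\sum_a(1/N+4c_{aj}^2)\,|y_{aj}-\theta|\le1+4\big(|z_j|^2+\theta|c_j|^2\big)\le10 .$$

*(A5).* The variables $y_{aj}-\theta$ are centered and independent given $c$, with second and fourth moments at most $\theta$. So the mean of $\sum_\tau\tau^{-2}\|\sum_j\alpha_j\zeta_j^{\le\tau}\|_4^4$ has the form
$$\sum_jq_j\alpha_j^4+\sum_{j\ne k}q_{jk}\alpha_j^2\alpha_k^2 .$$
By (1) and $2c^2c'^2\le c^4+c'^4$, we have $q_j\le4/3$ and $q_{jk}\le3\theta^2\cdot\frac4{3\theta}=4\theta$. Hence $2\|\alpha\|_4^4+4\theta|\alpha|^4$ minus the mean is a sum of squares. The deviation from the mean is a quadratic form in $\alpha\otimes\alpha$ of norm at most $\theta$. So $\theta|\alpha|^4$ minus the deviation is also a sum of squares. ∎

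We work on this event from now on. Constraint (A6) can always be met, so the system is feasible for every list.

#### A.1.2 Matching candidates to true variables

Define the polynomials $t_{ij}=\langle u_i,w_j\rangle$ and $U_{ij}=\langle\hat\zeta_i,\zeta_j\rangle$. Both the unknowns and the true solution satisfy (A1) and (A3), so
$$t_{ij}^2\le_s1,\qquad\sum_iU_{ij}^2\le_s1,\qquad\sum_jU_{ij}^2\le_s1,\qquad(U_{ij}-t_{ij})^2\le_s4\delta.\tag{2}$$

**Lemma A.3** (Equal or nearly orthogonal). *For $t=t_{ij}$ and $U=U_{ij}$,*
$$(1-t^2)(t^2-2\delta)\le_s8\nu^2,\qquad t^2-t^4\le_s3\delta,\qquad U^2-U^4\le_s5\sqrt\delta .$$

*Proof.* Let $h=u_i-tw_j$. Then $Ph\equiv h$, $\langle h,w_j\rangle=0$ and $|h|^2\equiv\langle h,u_i\rangle\equiv1-t^2$. Entrywise,
$$1\le_sb_i+y_j+(1-b_i)(1-y_j).$$
Multiply entry $a$ by $h_a^2$ and sum over $a$. Apply (A2) to both solutions, using $h_a^2\le_s2u_{ai}^2+2w_{aj}^2$ in the last term. This gives
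$$1-t^2\le_s(1-t^2)^2+2\delta(1-t^2)+8\nu^2,$$
which is the first claim. The second follows since $8\nu^2\le\delta$.

For the third, write $(U^2-U^4)-(t^2-t^4)=(U-t)H$ with $H=(U+t)(1-U^2-t^2)$. By (2), $H^2\le_s4$. Hence
$$(U-t)H\le_s\frac{(U-t)^2}{2\sqrt\delta}+\frac{\sqrt\delta H^2}2\le_s4\sqrt\delta.\qquad∎$$

**Lemma A.4** (List indicators). *Let $v,v'\in\mathcal L$.*

1. *If $\sin(v,w_j)\le0.8$, then $\beta_{iv}(1-t_{ij}^2)\le_s100\nu^2\beta_{iv}$.*
2. *If $\sin(v,w_j)\le0.05$, then $(1-\beta_{iv})U_{ij}^2\le_s128\delta$.*
3. *If $\sin(v,v')>0.7$, then $\beta_{iv}\beta_{iv'}\equiv0$. If $i\ne i'$, then $\beta_{iv}\beta_{i'v}\equiv0$.*

*Proof.* Write $\beta=\beta_{iv}$ and $t=t_{ij}$. Multiplying (A6) by $\beta$ and by $1-\beta$ gives
$$\beta(\langle u_i,v\rangle^2-0.9)\ge_s0,\qquad(1-\beta)(0.9-\langle u_i,v\rangle^2)\ge_s0 .$$
Also $\pm(t^2-\langle u_i,v\rangle^2)\le_s\sin(v,w_j)$.

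In case 1, $\beta(t^2-0.1)\ge_s0$. Lemma A.3 then gives $(0.1-2\delta)\beta(1-t^2)\le_s8\nu^2\beta$.

In case 2, $(1-\beta)(0.95-t^2)\ge_s0$, so $0.05(1-\beta)t^2\le_s(1-\beta)(t^2-t^4)\le_s3\delta$. Now use $U_{ij}^2\le_s2t^2+8\delta$.

For case 3, we have
$$\langle u_i,v\rangle^2+\langle u_i,v'\rangle^2\le_s1+|\langle v,v'\rangle|<1.72 .$$
By (A3), $\langle u_i,v\rangle^2\le_s\frac32\langle\hat\zeta_i,v\rangle^2+3\delta$, and so
$$\langle u_i,v\rangle^2+\langle u_{i'},v\rangle^2\le_s\tfrac32+6\delta<1.72 .$$
Multiply either display by the corresponding product $m$ of two indicators. This gives $1.8m\le_s1.72m$. Since $m\ge_s0$, we get $m\equiv0$. ∎

Call $j$ *found* if some $v_j\in\mathcal L$ has $\sin(v_j,w_j)\le0.05$, and fix one such $v_j$. Let $J$ be the set of indices not found. Put $m_{ij}=\beta_{iv_j}$ for found $j$, and $m_{ij}=0$ for $j\in J$. The unmatched candidates and variables are marked by
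$$r_i=1-\sum_jm_{ij},\qquad s_j=1-\sum_im_{ij},\qquad S=\sum_ir_i=\sum_js_j .$$
For $j\ne k$ we have $|\langle w_j,w_k\rangle|\le4\theta$, so distinct $v_j$ have sine above $0.7$. Lemma A.4(3) therefore gives
$$r_i^2\equiv r_i,\qquad s_j^2\equiv s_j,\qquad r_im_{ij}\equiv s_jm_{ij}\equiv0 .$$
In particular $S\ge_s|J|$.

#### A.1.3 Unmatched candidates reveal a new variable

The next lemma is the central step. Its errors of order $\delta$ scale with $S$ rather than $n$, which lets us recover every last variable when $\nu=0$.

**Lemma A.5** (Comparison across scales). *With $K_1=48\cdot480^3$,*
$$S\le_sK_1\sum_{j\in J}\sum_iU_{ij}^4+800\nu^2n .$$

*Proof.* Put $T_{ij}=r_is_jU_{ij}$, $W=\sum_{i,j}T_{ij}^2$ and $Q=\sum_{i,j}T_{ij}^4$.

*Step 1: $W$ is large.* Let $w_1^*,\dots,w_n^*\in\mathcal X$ be the basis dual to $(w_j)$. Its Gram matrix is $\preceq(1-4\theta)^{-1}I$. Hence $\sum_jw_j^*w_j^{*\top}\preceq2I$, $|w_j^*|\ge1$ and $|w_j^*-w_j|^2=|w_j^*|^2-1\le\delta$. It follows that $|w_j^*-\zeta_j|^2\le4\delta$.

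Let $A_{ij}=\langle u_i,w_j^*\rangle$. Testing (A1) on $w_j^*$ gives $1\le_s2\sum_iA_{ij}^2$. Multiply by $s_j$, sum over $j$, and insert $1=r_i+\sum_km_{ik}$:
$$S\le_s2\sum_{i,j}r_is_jA_{ij}^2+2\sum_{i,k}m_{ik}\sum_js_jA_{ij}^2 .$$
In the second sum the terms with $j=k$ vanish. For $j\ne k$ we have $A_{ij}=\langle u_i-t_{ik}w_k,w_j^*\rangle$. By Lemma A.4(1),
$$\sum_{i,k}m_{ik}\sum_js_jA_{ij}^2\le_s2\sum_{i,k}m_{ik}(1-t_{ik}^2)\le_s200\nu^2n .$$
In the first sum write $A_{ij}=U_{ij}+\langle u_i-\hat\zeta_i,w_j^*\rangle+\langle\hat\zeta_i,w_j^*-\zeta_j\rangle$. We bound the middle term by summing over $j$, and the last by summing over $i$:
$$\sum_{i,j}r_is_jA_{ij}^2\le_s3W+6\sum_ir_i|u_i-\hat\zeta_i|^2+3\sum_js_j|w_j^*-\zeta_j|^2\le_s3W+18\delta S .$$
Thus
$$S\le_s6W+36\delta S+400\nu^2n.\tag{3}$$

*Step 2: $W$ is controlled by $Q$.* We have $W\equiv\sum_{i,j}T_{ij}\langle\hat\zeta_i,\zeta_j\rangle$. Split the inner product according to which factor has the larger scale:
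$$W\equiv\sum_ir_i\sum_\tau\Big\langle\hat\zeta_i^\tau,\sum_jT_{ij}\zeta_j^{\le\tau}\Big\rangle+\sum_js_j\sum_\tau\Big\langle\zeta_j^\tau,\sum_iT_{ij}\hat\zeta_i^{\le\tau/2}\Big\rangle .\tag{4}$$
Let $\omega=480$. By the weighted AM–GM inequality, the binary form
$$\omega^{-1}\tau^{2/3}\rho^4+\omega^3\tau^{-2}x^4-\rho^3x$$
is nonnegative, and hence a sum of squares. Apply it entrywise in the first sum of (4). Then use (A4) for the unknowns and (A5) for the true solution, with $\alpha=(T_{ij})_j$. Since $\sum_jT_{ij}^2\le_sr_i$ by (2), the first sum is
$$\le_s\frac{10}\omega S+\omega^3\sum_i\Big(2\sum_jT_{ij}^4+\delta\Big(\sum_jT_{ij}^2\Big)^2\Big)\le_s\frac{10}\omega S+\omega^3(2Q+\delta S).$$
The second sum obeys the same bound with the roles exchanged. There we use (A4) for the true solution, (A5) for the unknowns, $\tau^{-2}\le(\tau/2)^{-2}$ and $\sum_iT_{ij}^2\le_ss_j$. Hence
$$W\le_sS/24+\omega^3(4Q+2\delta S).\tag{5}$$

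*Step 3: found variables contribute little to $Q$.* For found $j$ we have $r_i\equiv r_i(1-m_{ij})$. Lemma A.4(2) and (2) give $\sum_iT_{ij}^4\le_s128\delta s_j$. So
$$Q\le_s128\delta S+\sum_{j\in J}\sum_iU_{ij}^4.\tag{6}$$

Substitute (5) and (6) into (3). For small $\theta$ the terms containing $\delta S$ total at most $S/4$. This leaves
$$S/2\le_s24\omega^3\sum_{j\in J}\sum_iU_{ij}^4+400\nu^2n.\qquad∎$$

**Lemma A.6** (Rounding). *Let $c_0=1/(2K_1)$, and suppose $\gamma_j:=\sum_i\tilde{\mathbb E}U_{ij}^4\ge c_0$. With probability at least $N^{-O(1)}$, every top eigenvector $v$ of $M(g)$ satisfies $\sin(v,w_j)\le0.05$.*

*Proof.* Let $e=\zeta_j/|\zeta_j|$ and $R=M(\zeta_j^{\otimes4})/\gamma_j$. Then $R\succeq0$ and $\operatorname{tr}R\le1$. By Lemma A.3 and (2), $\sum_i\tilde{\mathbb E}(U_{ij}^4-U_{ij}^6)\le5\sqrt\delta$. Hence $e^\top Re\ge\zeta_j^\top R\zeta_j\ge1-5\sqrt\delta/c_0$.

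Write $M(g)=\sum_kg_kM_k$. For a unit vector $x$ and vectors $x_k$ with $\sum_k|x_k|^2=1$, Cauchy–Schwarz and (A3) give
$$\sum_kx_k^\top M_kx=\sum_i\tilde{\mathbb E}\Big[\langle x,\hat\zeta_i\rangle\sum_k(\hat\zeta_i^{\otimes4})_k\langle x_k,\hat\zeta_i\rangle\Big]\le\frac12\sum_i\tilde{\mathbb E}\Big[\langle x,\hat\zeta_i\rangle^2+|\hat\zeta_i|^8\sum_k\langle x_k,\hat\zeta_i\rangle^2\Big]\le1 .$$
So $\|\sum_kM_k^2\|\le1$. A Gaussian series of symmetric $N\times N$ matrices satisfies
$$\mathbb E\Big\|\sum_kg_kM_k\Big\|\le\Big(2\Big\|\sum_kM_k^2\Big\|\log2N\Big)^{1/2}$$
(Tropp, 2015, Thm. 4.1.1).

Decompose $g=g_0e^{\otimes4}+g'$ into independent orthogonal parts. By Jensen's inequality, $\mathbb E\|M(g')\|\le\mathbb E\|M(g)\|$. So $\|M(g')\|\le B:=2\sqrt{2\log2N}$ with probability at least $1/2$. Independently, $g_0\ge10^4B/c_0$ with probability $N^{-O(1)}$.

On both events, $M(g)$ is a positive multiple of $R+E$ with $\|E\|\le10^{-4}$. A top unit eigenvector $v$ then has $v^\top Rv\ge e^\top Re-2\cdot10^{-4}$. For small $\theta$, Lemma A.1 gives $|\langle v,e\rangle|\ge0.9995$, so $\sin(v,e)\le0.032$. Finally, $\sin(e,w_j)\le\sqrt\delta$. ∎

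#### A.1.4 Concluding the proof of Theorem 3.1

Suppose $|J|>1600\nu^2n$ at the start of a round. Since $\tilde{\mathbb E}S\ge|J|$, Lemma A.5 gives some $j\in J$ with $\gamma_j\ge c_0$. By Lemma A.6, for large $K_0$ the round finds $j$ except with probability $1/(100n)$. After $n$ rounds we therefore have $|J|\le1600\nu^2n$ with probability at least $0.99$.

Each $\gamma_j$ is at most 1. So for the final pseudo-expectation, Lemma A.5 gives
$$\tilde{\mathbb E}S\le\Delta:=(1600K_1+800)\nu^2n .$$

Say that $v\in\mathcal F$ is *attached* to $j$ if $\sin(v,w_j)\le0.8$. The matrix $R_v$ is positive semidefinite, has trace 1, and has range in $\mathcal X$. If $v$ is attached to $j$, Lemma A.4(1) gives $w_j^\top R_vw_j\ge1-100\nu^2$. By Lemma A.1 the output for $v$ has sine at most $15\nu$ with $w_j$, and hence at most $16\nu$ with $z_j$.

Moreover $v^\top R_vv\ge0.9$, so Lemma A.1 gives $|\langle v,w_j\rangle|\ge\sqrt{0.9}-10\nu$ and $\sin(v,w_j)<0.35$. Thus each $j$ has at most one attached member of $\mathcal F$, and each member is attached to at most one $j$.

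All but $2\Delta$ indices satisfy $\tilde{\mathbb E}s_j\le1/2$. Such a $j$ is found and has $p_{v_j}\ge1/2$. By maximality, some $v\in\mathcal F$ has $\sin(v,v_j)\le0.7$, and this $v$ is attached to $j$.

An unattached member has sine above $0.7$ with every $v_j$ and with every other member. By Lemma A.4(3), $\sum_{v\text{ unattached}}\beta_{iv}\le_sr_i$. So the unattached members have total weight $\sum p_v\le\Delta$, and there are at most $2\Delta$ of them. Hence $|\mathcal F|\le n+2\Delta$. After truncation, all but $4\Delta$ variables are recovered.

Since $z_j$ has at most $2\theta N$ nonzero entries, centering it retains at least a $1-2\theta$ share of its squared norm. Each recovered variable thus has absolute Pearson correlation at least $1-512\nu^2$ with its estimate. This gives the MCC bound.

For injective linear $f$ we take $\nu=0$. Each coordinate of $g\circ f$ is then linear and agrees on the samples with a nonzero multiple of a distinct coordinate of $Z$. The samples span $\mathbb R^n$, so they agree everywhere. ∎

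### A.2 Proof of the result for arbitrary masks (Theorem 3.4)

We first construct a small polynomial with slope 1 at the origin.

**Lemma A.7.** *There are polynomials $F,q$ of degree $O(L^4/\eta^2)$ with $F(0)=0$, $F'=q^2$, $q(0)=1$ and $|F(t)|\le\frac\eta{4L}e^{t^2/(16L^2)}$.*

*Proof.* Let $H_k$ be the orthonormal Hermite polynomials for the standard Gaussian measure. Put
$$\Lambda=\sum_{k\le m}H_{2k}(0)^2=\sum_{k\le m}\binom{2k}k4^{-k}\ge\frac{\sqrt m}2,\qquad q_0=\Lambda^{-1}\sum_{k\le m}H_{2k}(0)H_{2k}.$$
Then $q_0(0)=1$, and $q_0^2$ has Gaussian mean $1/\Lambda$. Hence $|\int_0^tq_0^2|\le\sqrt{2\pi}\,e^{t^2/2}/\Lambda$. Take $q(t)=q_0(t/(\sqrt8L))$ and $F(t)=\int_0^tq^2$, with $m$ a large multiple of $L^4/\eta^2$. ∎

In the rest of this subsection, $O(\cdot)$ and $\Omega(\cdot)$ hide fixed powers of $2L/\varepsilon$ that do not depend on $K_2$.

Let $p_j=\mathbb P(Y_j=1)$ and $\xi_j=Z_j/\sqrt{p_j}$. For $\alpha\in\mathbb R^n$ put $V=\sum_jY_j\alpha_j^2/p_j$, so that $\mathbb EV=|\alpha|^2$. Integration by parts gives
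$$\mathbb E[Y_j\,\partial_j\Phi(Z)\mid Y]=-\mathbb E[\Phi(Z)\Psi_j\mid Y]\tag{7}$$
for every polynomial $\Phi$. All terms are integrable by Ass. 3.3. That assumption also gives
$$V/L\le\mathbb E[\langle\alpha,\xi\rangle^2\mid Y]\le LV,\qquad\mathbb E[\langle\alpha,\xi\rangle^4\mid Y]\le2L^2V^2 .\tag{8}$$
The lower bound follows from (7) for linear $\Phi$ and Cauchy–Schwarz.

Let $G_j=Y_je^{Z_j^2/(4L)}$, so that $\mathbb E[G_j^4\mid Y]\le2Y_j$. Let $D_0=2\deg F+4$. Consider the functions
$$m(\xi),\qquad Y_jm(\xi)/p_j,\qquad G_j/p_j,\qquad G_j\xi_k\xi_l,$$
where $m$ runs over monomials of degree at most $D_0$. Their second moments are at most $p^{-O(D_0)}$ times a constant depending on $L,\varepsilon$. By Chebyshev's inequality and the choice of $N$, with probability $0.99$ all their empirical means are within $c'n^{-D_0}$ of their expectations. The constant $c'=c'(L,\varepsilon)>0$ may be as small as we wish.

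We work on this event. In particular $I/(2L)\preceq\hat{\mathbb E}\xi\xi^\top\preceq2LI$.

**Lemma A.8** (Feasibility). *For each $j$, the choice $u=z_j/(\hat{\mathbb E}Z_j^2)^{1/2}$, $b=1-Y_j$ and $\lambda^2=\hat{\mathbb E}Y_j$ satisfies (B1)–(B3).*

*Proof.* (B1) is immediate. Let $h=\langle\alpha,\xi\rangle$, and let $\alpha_{-j}$ omit coordinate $j$. The form $\hat{\mathbb E}[bh^2]$ depends only on $\alpha_{-j}$. By (8) and Ass. 3.2 its mean is at least $(\varepsilon/L)|\alpha_{-j}|^2$, so the form itself is at least half of that. Also
$$\hat{\mathbb E}h^2-(\hat{\mathbb E}[hu])^2=\min_t\hat{\mathbb E}(h-t\xi_j)^2\le2L|\alpha_{-j}|^2.$$
This proves (B2).

By (8), $\hat{\mathbb E}Z_j^2/\hat{\mathbb E}Y_j\ge1/(2L)$. Lemma A.7 then gives $F(\lambda u)^2\le(\eta/4L)^2G_j$. Cauchy–Schwarz and (8) give $\mathbb EG_j\le2p_j$ and $\mathbb E[G_jh^2]\le2L|\alpha|^2$. So $\hat{\mathbb E}G_j\le4\lambda^2$ and $\hat{\mathbb E}[G_jh^2]\le6L^2\hat{\mathbb E}h^2$, which proves (B3). ∎

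Now regard $u$ as unknown. Then $u\equiv\langle\alpha,\xi\rangle$, where $\alpha$ is a linear function of $u$ and $1/(2L)\le_s|\alpha|^2\le_s2L$.

**Lemma A.9** (Only true variables solve the system). *For every $\lambda$, the system (B1)–(B3) implies $\sum_{j\ne k}\alpha_j^2\alpha_k^2\le_s0$.*

*Proof.* Put
$$x_j=\alpha_j^2,\quad R_j=|\alpha_{-j}|^2,\quad h_j=\sum_{k\ne j}\alpha_k\xi_k,\quad B_j=\hat{\mathbb E}[bY_j]/p_j,\quad\ell_j=\hat{\mathbb E}[b\xi_j^2].$$
Inside a population expectation, $u$ stands for $\langle\alpha,\xi\rangle$. Such expectations are polynomials in $\alpha$, and the expectation of a square is a sum of squares.

Every monomial $m$ in $\alpha$ of degree at most $D_0$ satisfies $\pm m\le_s(2L)^{D_0}$. For $k,l\ne j$ it also satisfies $\pm\alpha_k\alpha_lm\le_s(2L)^{D_0}R_j$. So for small $c'$, exchanging $\hat{\mathbb E}$ and $\mathbb E$ costs at most:

- $\eta^2$ for $Y_jF'(\lambda u)/p_j$ and for $F(\lambda u)^2/\lambda^2$;
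- $\eta^2R_j$ for $Y_jF'(\lambda u)h_j^2$ and for $F(\lambda u)^2h_j^2$.

These bounds are uniform in $\lambda\le1$, because $F(0)=0$.

*Step 1: the zero set avoids the variables used by $u$.* Since $bu\equiv0$, we have $b\equiv b\,q(\lambda u)^2\le_sF'(\lambda u)$ entrywise. Apply (7) to $\Phi=F(\lambda u)$, multiply by $\alpha_j/(\lambda\sqrt{p_j})$, and sum over $j$:
$$\sum_j\frac{x_j}{p_j}\mathbb E[Y_jF'(\lambda u)]=-\mathbb E\Big[\frac{F(\lambda u)}\lambda\sum_j\frac{\alpha_j\Psi_j}{\sqrt{p_j}}\Big]\le_s\frac{\mathbb EF(\lambda u)^2}{\eta\lambda^2}+\eta L|\alpha|^2 .$$
With (B3), this gives
$$\sum_jx_jB_j\le_sO(\eta).\tag{9}$$

*Step 2: $u$ is not dense.* Apply (B2) to $h=\xi_j$. With $t=\hat{\mathbb E}[u\xi_j]/\hat{\mathbb E}\xi_j^2$, we get
$$\ell_j\ge_s\frac\varepsilon{4L^2}\,\hat{\mathbb E}\xi_j^2\cdot\hat{\mathbb E}(u-t\xi_j)^2\ge_s\Omega(1)R_j.\tag{10}$$
By Cauchy–Schwarz and (8), $\ell_j^2\le_sB_j\,p_j\hat{\mathbb E}\xi_j^4\le_sO(1)B_j$. Hence (9) gives $\sum_jx_jR_j^2\le_sO(\eta)$. We also have
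$$|\alpha|^6=\sum_jx_j(x_j+R_j)^2\le_s2\sum_jx_j^3+2\sum_jx_jR_j^2.$$
For large $K_2$ it follows that
$$\sum_jx_j^3\ge_s\Omega(1).\tag{11}$$

*Step 3: a bound with no additive error.* We claim that for every $j$,
$$x_j^2R_j\le_sO(\sqrt\eta)R_j.\tag{12}$$
If $p_j\ge\lambda^2/\sqrt\eta$, then (B1) gives $B_j\ge_s(\hat{\mathbb E}Y_j-\lambda^2)/p_j\ge1/4$. So $x_j\le_sO(\eta)$ by (9), and (12) follows.

Otherwise, $bh_j\equiv-b\alpha_j\xi_j$ gives
$$x_j^2\ell_j\equiv x_j\hat{\mathbb E}[bY_jh_j^2]\le_sx_j\hat{\mathbb E}[Y_jF'(\lambda u)h_j^2].$$
Apply (7) to $\Phi=F(\lambda u)h_j^2$, noting that $h_j$ does not involve $Z_j$:
$$x_j\mathbb E[Y_jF'(\lambda u)h_j^2]=-\frac{\sqrt{p_j}\,\alpha_j}\lambda\mathbb E[F(\lambda u)\Psi_jh_j^2]\le_s\frac{p_j}{\eta\lambda^2}\mathbb E[F(\lambda u)^2h_j^2]+\eta x_j\mathbb E[\Psi_j^2h_j^2].$$
By (B3), the first term is $\le_s\eta^{-3/2}O(\eta^2)R_j$. By Ass. 3.3 and (8), the quadratic form $\mathbb E[\Psi_j^2h_j^2]$ is at most $2L^2R_j$. Thus $x_j^2\ell_j\le_sO(\sqrt\eta)R_j$, and (10) gives (12).

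*Step 4: conclusion.* Let $\Gamma=\sum_jx_jR_j=\sum_{j\ne k}\alpha_j^2\alpha_k^2$. For every $j$ we have $\Gamma\le_s|\alpha|^4-x_j^2\le_s4LR_j$. By (11) and (12),
$$\Omega(1)\,\Gamma\le_s\sum_jx_j^3\,\Gamma\le_s4L\sum_jx_j^3R_j\le_sO(\sqrt\eta)\,\Gamma .$$
For large $K_2$ this gives $\Gamma\le_s0$. ∎

*Proof of Theorem 3.4.* The solutions in Lemma A.8 span $\mathcal X$, so large multiples of the evaluations at them make the program feasible.

Let $\tilde{\mathbb E}=\sum_\lambda\tilde{\mathbb E}_\lambda$ for any feasible point. By Lemma A.9, $\tilde{\mathbb E}\alpha_j^2\alpha_k^2=0$ for $j\ne k$. By Cauchy–Schwarz, $\tilde{\mathbb E}$ then vanishes on every monomial of degree at most 4 that involves two different $\alpha_j$. Viewing $\xi_j$ as a vector in $\mathbb R^N$,
$$M_0=\sum_j(\tilde{\mathbb E}\alpha_j^2)\,\xi_j\xi_j^\top,\qquad M_1=\sum_j(\tilde{\mathbb E}\alpha_j^4)\langle g,\xi_j\rangle^2\,\xi_j\xi_j^\top .$$
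Since $M_0\succeq P$, every $\tilde{\mathbb E}\alpha_j^2$ is positive. By Cauchy–Schwarz, so is every $\tilde{\mathbb E}\alpha_j^4$.

The $\xi_j$ are thus eigenvectors of $M_1M_0^{-1}$, with eigenvalues $\langle g,\xi_j\rangle^2\,\tilde{\mathbb E}\alpha_j^4/\tilde{\mathbb E}\alpha_j^2$. These are almost surely distinct. So the outputs are the $z_j$ up to order and scale, and exact recovery follows as in App. A.1.4. ∎

### A.3 Proof of the result for polynomial mixing (Corollary 3.5)

Let $\mathcal P_k$ denote the polynomials in $z$ of degree at most $k$. Since $G$ has full column rank, $\dim\mathcal P_k\le d+1$, and so $\dim\mathcal P_{2k}\le(d+1)^2$.

Fix a nonzero element of $\mathcal P_{2k}$ and one of its monomials. With probability at least $\pi$, a sample measures all variables of that monomial. The polynomial is then almost surely nonzero at the sample. So each sample lowers the dimension of the space of vanishing polynomials with probability at least $\pi$, until that space is trivial. By Markov's inequality, evaluation on the samples is injective on $\mathcal P_{2k}$, except with probability $(d+1)^2/(\pi N)$.

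On this event, the span $\mathcal V\subseteq\mathbb R^N$ of the constant vector and the observed coordinates is a copy of $\mathcal P_k$. By solving linear equations, compute the space $\mathcal D$ of linear maps $\partial:\mathcal V\to\mathcal V$ with $\partial1=0$ such that, for $g_r,h_r\in\mathcal V$,
$$\sum_rg_r\odot h_r=0\quad\Longrightarrow\quad\sum_r\big(\partial g_r\odot h_r+g_r\odot\partial h_r\big)=0 .$$
Every affine vector field belongs to $\mathcal D$, by the product rule.

Conversely, let $\partial\in\mathcal D$. Whenever $g,h,gh\in\mathcal P_k$, the relation $g\cdot h-(gh)\cdot1=0$ gives $\partial(gh)=g\,\partial h+h\,\partial g$. So $\partial$ acts as the vector field with components $\partial z_j$. Since $\partial(z_j^k)=kz_j^{k-1}\partial z_j$ has degree at most $k$, these components are affine.

Because of the filtration by degree, the form $\operatorname{tr}(\partial\partial')$ on $\mathcal D$ depends only on the linear parts of the two fields. Linear fields with transposed matrices are adjoint under the inner product $\langle z^\alpha,z^{\alpha'}\rangle=\alpha!\,\mathbf 1\{\alpha=\alpha'\}$. Their product therefore has positive trace unless they vanish. So the kernel of the form consists exactly of the constant fields, and it can be computed by linear algebra.

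A polynomial is affine if and only if every constant field maps it to a constant. This determines $\mathcal P_1\subseteq\mathcal V$. The observed coordinates span the elements of $\mathcal P_k$ that vanish at 0, so intersecting their span with $\mathcal P_1$ gives $\mathcal Z$.

Now run Algorithm 1 or 2 on $\mathcal Z$. Each coordinate of $g\circ f$ lies in $\mathcal P_k$ and agrees on the samples with a nonzero multiple of a distinct $z_j$. By injectivity of evaluation, they agree everywhere. ∎
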